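\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\De}{\Delta}
\newcommand{\La}{\Lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\simpl}{\mathsf{simpl}}
\newcommand{\dual}{\mathsf{dual}}
\newcommand{\dg}{\mathsf{d}}
\newcommand{\off}{\mathsf{o}}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\VV}{\mathcal V}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sharp upper bounds on the quantum misclassification probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Misclassification probability, quantum state discrimination, trace norm, tight frames, Brouwer degree}

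\begin{abstract}
The smallest misclassification probability for $k$ quantum classes is bounded in terms of the sum $\De$ of the trace norms of the differences between the weighted states. For $k\ge4$ the bound is exact on intervals at both ends of the range of $\De$, and it is within $4/k$ of the exact bound everywhere. As a consequence, the best constant in the comparison of the $k$-class error with the sum of the two-class errors is $(1+\sqrt{1-2/k})^2$ for every $k\ge4$. This solves, for these $k$, a problem of Lee and Lami. A conjecture of Weiner on three states is also proved.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction, summary and discussion}\label{intro}

Let $k\ge3$ be an integer. An \emph{ensemble} is a $k$-tuple $A_1,\dots,A_k$ of positive semidefinite operators on a separable complex Hilbert space $\HH$ with $\sum_i\tr A_i=1$. Here $\tr A_i$ is the prior probability of the label $i$, and $A_i/\tr A_i$ is the state of an object carrying that label.

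A classifier is a measurement, that is, a $k$-tuple of operators $M_i\ge0$ with $\sum_iM_i=1$. (Scalars are identified with multiples of the identity operator.) The smallest misclassification probability is
\begin{equation*}
p_*:=1-\sup\sum_{i=1}^k\tr A_iM_i,
\end{equation*}
with the supremum taken over all classifiers. We shall use its standard dual form \cite{ykl}.

\begin{proposition}\label{prop:dual}
If $\dim\HH<\infty$, then $1-p_*=\min\{\tr Z\colon Z\ge A_i\text{ for all }i\}$.
\end{proposition}

With $\|\cdot\|_1$ denoting the trace norm, put
\begin{equation*}
\De:=\sum_{1\le i<j\le k}\|A_i-A_j\|_1\in[0,k-1].
\end{equation*}
Commuting $A_i$'s amount to sub-probability measures, and for those Pinelis \cite{pinelis} showed that
\begin{equation}\label{eq:pin}
L(\De):=1-\frac{1+\De}k\le p_*\le U(\De)\le U_\simpl(\De):=1-\frac1{k-\De},
\end{equation}
where $U$ interpolates $U_\simpl$ linearly between the integers. He also showed that $L$ and $U$ are exact.

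What becomes of \eqref{eq:pin} without commutativity? Its proof orders the posterior probabilities at each observation. In the quantum setting the $\binom k2$ terms of $\De$ are in general attained by incompatible measurements, so no such ordering is available. The lower bound is known to survive (cf.\ \cite{qiu-li,loubenets}). The upper bound does not, and the question considered here is what replaces it.

Introduce two concave decreasing functions on $[0,k-1]$:
\begin{equation*}
V_\simpl(d):=1-\frac1{k-d^2/(k-1)},\qquad
V_\dual(d):=1-\frac{\big(d+\sqrt{d^2+4k(k-1)}\,\big)^2}{4k^2(k-1)}.
\end{equation*}
Consider also six points $(d_j,p_j)$:
\begin{equation*}
\renewcommand{\arraystretch}{1.8}
\begin{array}{c|cccccc}
j&0&1&2&3&4&5\\ \hline
d_j&0&1&\sqrt{\frac k{k-2}}&\sqrt{\frac{k(k-1)}2}&\sqrt{k(k-2)}&k-1\\
p_j&1-\frac1k&1-\frac1{k-1}&1-\frac{k-1}{k(k-2)}&1-\frac2k&\frac1k&0
\end{array}
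\end{equation*}
Those with $j\le3$ lie on the graph of $V_\dual$, and those with $j\ge3$ lie on the graph of $V_\simpl$. Let $V$ be the function with $V(d_j)=p_j$ that equals $V_\dual$ on $[d_2,d_3]$, equals $V_\simpl$ on $[d_3,d_4]$, and is affine on each of $[d_0,d_1]$, $[d_1,d_2]$, and $[d_4,d_5]$.

\begin{theorem}\label{th}
For every ensemble,
\begin{equation}\label{eq:smooth}
L(\De)\le p_*\le\min\big(V_\simpl(\De),V_\dual(\De)\big).
\end{equation}
If $k\ge4$, or if $k=3$ and $\De\le1$, then also
\begin{equation}\label{eq:main}
p_*\le V(\De)\le V_\simpl(\De).
\end{equation}
\end{theorem}

No restriction is placed on the priors, the ranks, or the dimension. The next proposition describes how sharp these bounds are. All proofs are given in Section~\ref{proofs}.

\begin{proposition}\label{prop:exact}
Let $d\in[0,k-1]$.
\begin{enumerate}[(i)]
\item If $d\in[0,d_2]\cup\{d_3\}\cup[d_4,k-1]$, then some ensemble has $\De=d$ and $p_*=V(d)$.
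\item If $d=\sqrt{(k-1)(k-k/n)}$ and $\mathbb C^n$ contains an equiangular tight frame of $k$ vectors, then some ensemble has $\De=d$ and $p_*=V_\simpl(d)$.
\item For every $d$, some ensemble has $\De=d$ and $p_*\ge V_\simpl(d)-4/k$.
\end{enumerate}
\end{proposition}

\begin{remark}
On $[0,1]$ one has $V=U$, so the classical bound remains valid and exact there. It fails immediately to the right of $1$, because $p_2>U_\simpl(d_2)$. For large $k$, the effect of noncommutativity is simple to describe: up to an error of order $1/k$, the exact bound is $U_\simpl$ with $\De$ replaced by $\De^2/(k-1)$. For instance, let $\De=k-\nu$ with a fixed natural $\nu$. The worst classical probability of correct classification is then $1/\nu$, whereas the worst quantum one tends to $1/(2\nu-1)$ as $k\to\infty$.
\end{remark}

Let us compare Theorem~\ref{th} with the known quantum bounds. The smallest error in separating two weighted states is
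\begin{equation*}
e(A,B):=\tfrac12\big(\tr A+\tr B-\|A-B\|_1\big),
\quad\text{so that}\quad
\sum_{i<j}e(A_i,A_j)=\frac{k-1-\De}2.
\end{equation*}
Let $C_k$ be the least constant such that, for all ensembles,
\begin{equation*}
p_*\le C_k\sum_{i<j}e(A_i,A_j).
\end{equation*}
For commuting ensembles the constant is $1$. A dimension-free inequality of this form was conjectured by Audenaert and Mosonyi \cite{aud-mos} and proved, with the constant $8$, by Cheng and Liu \cite{cheng-liu}. Lee and Lami \cite{lee-lami} then obtained
\begin{equation*}
\big(1+\sqrt{1-2/k}\,\big)^2\le C_k\le4,
\end{equation*}
where the lower bound comes from the regular simplex. They left the optimal coefficient for a fixed $k$ as an open problem.

In the present notation their upper bound reads $p_*\le2(k-1-\De)$. This is the tangent to the concave function $V_\simpl$ at $k-1$, and it carries no information when $\De\le k-3/2$. Thus, \eqref{eq:smooth} improves it for all $\De<k-1$. On the other hand, their bound holds for an explicit classifier, the pretty good measurement, and no such claim is made here. The last affine piece of $V$ gives the following.

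\begin{corollary}\label{cor:C}
For all $k\ge4$,
\begin{equation*}
C_k=\big(1+\sqrt{1-2/k}\,\big)^2.
\end{equation*}
Also, $2.488\ldots=(1+1/\sqrt3)^2\le C_3\le(4+\sqrt{13})/3=2.535\ldots$.
\end{corollary}

For three equiprobable states, Weiner \cite{weiner} studied the supremum $\beta_{\mathrm Q}$ of $3\big(p_*-\sum_{i<j}e(A_i,A_j)\big)$, an analogue of Tsirelson's bound for state discrimination. He proved that
\begin{equation*}
0.598\ldots=\tfrac{3\sqrt3}2-2\le\beta_{\mathrm Q}\le\tfrac{3\sqrt{15}-9}4=0.654\ldots.
\end{equation*}
He conjectured that the lower value, given by the trine, is the true one, and verified this for qubits and for pure states. The conjecture holds, even with arbitrary priors.

\begin{corollary}\label{cor:W}
If $k=3$, then $p_*-\sum_{i<j}e(A_i,A_j)\le\frac{\sqrt3}2-\frac23$ for every ensemble. Hence $\beta_{\mathrm Q}=\frac{3\sqrt3}2-2$.
\end{corollary}

\begin{remark}
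Two matters are left unsettled. For $k=3$ and $\De>1$ we have not proved that $p_*\le V(\De)$, except at $\De=\sqrt3$. The reason is that the hypothesis $b+c\le1$ of Lemma~\ref{lem:key} below fails for the parameter corresponding to the trine. For $k\ge4$, we do not claim that $V$ is exact at every point of $(d_2,d_4)$.
\end{remark}

\section{Proofs}\label{proofs}

Both $p_*$ and $\De$ are continuous in the trace norm, and every ensemble is a limit of its normalized finite-dimensional compressions. So we assume that $\dim\HH<\infty$. Put $m:=k-1$ and
\begin{equation*}
c_3:=4-\sqrt{13},\qquad c_k:=\big(1+\sqrt{1-2/k}\,\big)^{-2}=\tfrac k2\big(m-\sqrt{m^2-1}\,\big)\quad\text{for }k\ge4.
\end{equation*}
The upper bounds all come from one lemma, together with the reflection $A_i\mapsto Z-A_i$.

\begin{lemma}\label{lem:hom}
Suppose that $0\le A_i\le Z$ for $i=1,\dots,k$ and $\tr Z=1$. Let $r:=\sum_i\tr A_i$ and $D:=\sum_{i<j}\|A_i-A_j\|_1$. Then
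\begin{align}
D&\le mr,\label{eq:a}\\
D^2&\le mr^2(k-r),\label{eq:b}\\
D&\le mr-2c_k(r-1).\label{eq:c}
\end{align}
The same three inequalities hold with $k-r$ in place of $r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th}]
For each $j$, the operator $A_j+\sum_i(A_i-A_j)_+$ dominates all the $A_i$'s, as in \cite{qiu-li}. The average over $j$ of its trace is $(1+\De)/k$. By Proposition~\ref{prop:dual}, $p_*\ge L(\De)$.

Now take an optimal $Z$ in Proposition~\ref{prop:dual}, and divide it and all the $A_i$'s by $1-p_*$. Then Lemma~\ref{lem:hom} applies with
\begin{equation}\label{eq:coord}
r=\frac1{1-p_*},\qquad D=r\De.
\end{equation}
Inequality \eqref{eq:b} becomes $\De^2\le m(k-r)$, that is, $p_*\le V_\simpl(\De)$. Its reflected version is $\De^2\le m(k-r)^2/r$, or $\De\le\sqrt m\,(kq-1/q)$ with $q:=\sqrt{1-p_*}$. Solving for $q$ gives $p_*\le V_\dual(\De)$. This proves \eqref{eq:smooth}.

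Under \eqref{eq:coord}, lines in the $(r,D)$-plane correspond to lines in the $(\De,p_*)$-plane. The reflection $(r,D)\mapsto(k-r,D)$ takes the points numbered $5$ and $4$ in the table to those numbered $1$ and $2$. The reflected version of \eqref{eq:a} is $p_*\le1-\frac1k-\frac\De{km}$, and this is the line through the points $0$ and $1$. Inequality \eqref{eq:c} is
\begin{equation}\label{eq:last}
2c_kp_*\le m-\De,
\end{equation}
which for $k\ge4$ gives the line through the points $4$ and $5$. Its reflected version,
\begin{equation*}
\De\le m(k-2c_k)(1-p_*)-(m-2c_k),
\end{equation*}
therefore bounds $p_*$ by the line through the points $1$ and $2$. Together with \eqref{eq:smooth}, this yields $p_*\le V(\De)$ in the stated cases.

Finally, by concavity, $V\le V_\simpl$ on $[d_3,d_5]$ and $V\le V_\dual$ on $[0,d_3]$. If $d\le d_3$ and $r:=1/(1-V_\dual(d))$, then $r\ge k/2$, so that $d^2=m(k-r)^2/r\le m(k-r)$. Hence $V_\dual(d)\le V_\simpl(d)$.
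\end{proof}

The difficult part of Lemma~\ref{lem:hom} is \eqref{eq:c}, and it rests on the next lemma. Operators on $\HH^k$ are viewed as $k\times k$ block matrices. For such an operator $X$, let $X^\dg$ be its block-diagonal part, and let $X^\off:=X-X^\dg$. Note that $X\ge0$ implies $X^\dg\ge0$.

Let $\VV$ be the real vector space of Hermitian $Y$ with $Y^\dg=0$. For $Y\in\VV$, let $\La=\La(Y)\ge0$ be the block-diagonal operator defined by
\begin{equation}\label{eq:La}
\La+\La^2/m=(Y^2)^\dg.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\rho\in(0,1/m)$, put
\begin{equation*}
b:=\frac{m\rho}{1-\rho},\qquad c:=\frac{k\rho(1-m\rho)}{1-\rho^2},
\end{equation*}
and suppose that $b+c\le1$. Then for every positive definite $Q$ on $\HH^k$ with $Q^\dg=1$ there is $Y\in\VV$ such that
\begin{equation}\label{eq:key}
Y-\La(Y)\ge c\,(1-Q^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta:=b+c$ and $R=R(Y):=c+\La(Y)-Y$. It is enough to find $Y$ with $R>0$ and $Q\le cR^{-1}$, since then $R\le cQ^{-1}$, which is \eqref{eq:key}. We shall construct a continuous map $\Phi$ with $\Phi(Y)\le cR^{-1}$ and solve the equation $\Phi(Y)=Q$ by a degree argument.

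\emph{Step 1: scalar functions.}
Let $\sigma:=1+b/m$. For $\lambda\in[0,b)$ define
\begin{equation*}
x:=\lambda+\frac{\lambda^2}m,\qquad t:=\frac x{b-\lambda},\qquad a:=c+\lambda-t,\qquad u:=\frac\lambda{1+\lambda/m}.
\end{equation*}
Then $u$ ranges over $[0,b/\sigma)$, and
\begin{equation*}
\lambda=\frac u{1-u/m},\qquad t=\frac\lambda{b-\sigma u},\qquad c-a=\lambda\Big(\frac1{b-\sigma u}-1\Big).
\end{equation*}
Since $b<1$, the function $c-a$ is a power series in $u$ with nonnegative coefficients and no constant term. On the interval $I$ of those $u$ for which $a>0$, let
\begin{equation*}
F(u):=\frac{\beta-a}a\,\Big(\frac b\beta-b+\sigma u\Big).
\end{equation*}
The first factor is $\frac{b+(c-a)}{c-(c-a)}$, and $b/\beta-b\ge0$ because $\beta\le1$. So $F$, too, is a power series with nonnegative coefficients, convergent on $I$. Using $t(b-\sigma u)=\lambda$, we get
\begin{equation}\label{eq:F}
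\frac t{\beta-a}\,F(u)=\frac{bt-\beta\lambda}{\beta a}=\frac{c(\beta-t)}{\beta a}-1.
\end{equation}

At the point $u_0:=m\rho^2$ one has
\begin{equation*}
b-\sigma u_0=m\rho,\qquad t=\frac\rho{1-\rho^2},\qquad a=\frac{cm}k,\qquad\beta-a=kt.
\end{equation*}
Hence $u_0\in I$, and \eqref{eq:F} gives $F(u_0)=c/\beta$. Let $s:=u_0F'(u_0)/(2F(u_0))>0$ and $\theta:=(u/u_0)^s$. The weighted arithmetic--geometric mean inequality, applied to the terms of the series, yields
\begin{equation}\label{eq:amgm}
F(u)\ge\frac c\beta\,\theta^2\qquad(u\in I).
\end{equation}

Next, for $u>0$ let
\begin{equation*}
g:=\frac{(b-\lambda)^2}x=\frac{(b-\sigma u)^2}u=\frac{b^2}u-2b\sigma+\sigma^2u.
\end{equation*}
As a function of $\ln u$, this is convex. At $u_0$ it has the value $m$ and the slope $-\kappa$, where $\kappa:=b^2/u_0-\sigma^2u_0>0$. Therefore
\begin{equation}\label{eq:theta}
\theta\ge1+s\ln\frac u{u_0}\ge1+\frac s\kappa\,(m-g)\qquad(u\in I,\ u>0).
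\end{equation}

\emph{Step 2: the map $\Phi$.}
For a small $\delta\in(0,c)$, to be chosen later, let
\begin{equation*}
\DD:=\{Y\in\VV\colon\delta<R(Y)<\beta\}.
\end{equation*}
This set is open and contains $0$. Take $Y$ in its closure $\overline\DD$. Then
\begin{equation*}
0\le\big((R-\delta)(\beta-R)\big)^\dg=(c+\La-\delta)(b-\La)-(\La+\La^2/m).
\end{equation*}
So every eigenvalue $\lambda$ of $\La$ satisfies $\lambda<b$ and $a\ge\delta$. In particular, $\DD$ is bounded, by \eqref{eq:La}.

From now on $x,t,a,u,\theta$ denote the functions of Step~1 evaluated at $\La$. They are commuting block-diagonal operators that depend continuously on $Y\in\overline\DD$, and $x=(Y^2)^\dg$. Since $R-a=t-Y$, we have
\begin{equation*}
\big((R-a)^2\big)^\dg=t^2+x=t(\beta-a).
\end{equation*}
Taking the block-diagonal part of $(R-a)(R^{-1}-\beta^{-1})(R-a)\ge0$ now gives $a(R^{-1})^\dg a\ge a(1-t/\beta)$, that is,
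\begin{equation}\label{eq:radau}
(R^{-1})^\dg\ge\frac{\beta-t}{\beta a}.
\end{equation}
Define
\begin{equation*}
N:=(R-a)(\beta-a)^{-1}\theta,\qquad\Phi(Y):=1+c\,\big(R^{-1}-\beta^{-1}N^*N\big)^\off.
\end{equation*}
Then $(N^*N)^\dg=\theta^2t/(\beta-a)$. By \eqref{eq:amgm}, \eqref{eq:F}, and \eqref{eq:radau},
\begin{equation*}
\frac c\beta\,(N^*N)^\dg\le\frac t{\beta-a}\,F(u)\le c\,(R^{-1})^\dg-1.
\end{equation*}
Thus $c\,(R^{-1}-\beta^{-1}N^*N)^\dg\ge1$, and so
\begin{equation}\label{eq:Phi}
\Phi(Y)\le c\,\big(R^{-1}-\beta^{-1}N^*N\big)\le cR^{-1}.
\end{equation}

\emph{Step 3: the boundary.}
If $Y\in\partial\DD$, then $\beta$ or $\delta$ is an eigenvalue of $R$.

Suppose first that $Rv=\beta v$ for a unit vector $v=(v_1,\dots,v_k)$. Then $Yv=-(b-\La)v$, whence $v^*Yv<0$. Let $y_i$ be the $i$th block row of $Y$ with its zero diagonal block deleted, and let $v^{(i)}$ be $v$ with $v_i$ deleted. Then
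\begin{equation*}
y_iy_i^*=x_{ii},\qquad(b-\La_{ii})v_i=-y_iv^{(i)}.
\end{equation*}
It follows that $v_i$ is orthogonal to $\ker x_{ii}=\ker\La_{ii}$. With the inverse taken on the range of $x_{ii}$, we have $\|x_{ii}^{-1/2}y_i\|\le1$, and hence
\begin{equation*}
\big|x_{ii}^{-1/2}(b-\La_{ii})v_i\big|^2\le|v^{(i)}|^2=1-|v_i|^2.
\end{equation*}
Summing over $i$, we get $v^*gv\le m$, where $g$ is evaluated at the restriction of $\La$ to its range. By \eqref{eq:theta}, $v^*\theta v\ge1$. Since $v^*(R-a)=v^*(\beta-a)$, this gives $|Nv|\ge v^*Nv=v^*\theta v\ge1$. Now \eqref{eq:Phi} shows that $v^*\Phi(Y)v\le0$. Therefore
\begin{equation}\label{eq:neg}
v^*Yv<0\quad\text{and}\quad v^*(\Phi(Y)-Q)v<0.
\end{equation}

Suppose next that $Rw=\delta w$ for a unit vector $w$. Then $w^*Yw\ge c-\delta>0$. From $R^{-1}\le(\beta+\delta-R)/(\beta\delta)$ and $R^\dg\ge c$ we get $(R^{-1})^\dg\le(b+\delta)/(\beta\delta)$. Also, $\|R-a\|\le\beta$, $\beta-a\ge b$, and $u\le b$, so that $\|N\|\le(\beta/b)(b/u_0)^s$. Consequently,
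\begin{equation*}
w^*\Phi(Y)w\ge\frac{c(c-\delta)}{\beta\delta}-\frac{c\beta}{b^2}\Big(\frac b{u_0}\Big)^{2s}.
\end{equation*}
Choose $\delta$ so small that the right-hand side exceeds $\|Q\|$. Then
\begin{equation}\label{eq:pos}
w^*Yw>0\quad\text{and}\quad w^*(\Phi(Y)-Q)w>0.
\end{equation}

\emph{Step 4: conclusion.}
For $\tau\in[0,1]$, the map $Y\mapsto(1-\tau)Y+\tau(\Phi(Y)-Q)$ takes $\overline\DD$ into $\VV$, because $\Phi(Y)^\dg=Q^\dg=1$. By \eqref{eq:neg} and \eqref{eq:pos}, it has no zero on $\partial\DD$. Its Brouwer degree at $0$ is therefore the same as for $\tau=0$, namely $1$. So $\Phi(Y)=Q$ for some $Y\in\DD$, and then $Q\le cR^{-1}$ by \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hom}]
Replacing each $A_i$ by $Z-A_i$ preserves the hypotheses and $D$, and turns $r$ into $k-r$. So it suffices to prove \eqref{eq:a}--\eqref{eq:c}. Inequality \eqref{eq:a} is the triangle inequality.

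\emph{Proof of \eqref{eq:b}.}
Let $A,B\ge0$ have orthonormal eigenbases $(\phi_\mu)$, $(\psi_\nu)$ and eigenvalues $(\alpha_\mu)$, $(\gamma_\nu)$, and let $z_{\mu\nu}:=\phi_\mu^*\psi_\nu$. With $0/0:=0$, consider the harmonic mean used in \cite{cheng-liu,lee-lami}:
\begin{equation*}
H(A,B):=\sum_{\mu,\nu}\frac{\alpha_\mu\gamma_\nu}{\alpha_\mu+\gamma_\nu}\,|z_{\mu\nu}|^2=\int_0^\infty\tr\big(Ae^{-\tau A}Be^{-\tau B}\big)\,d\tau.
\end{equation*}
The integral shows that $H$ is a positive semidefinite kernel, and $H(A,A)=\frac12\tr A$. Minimizing separately in each entry $\phi_\mu^*X\psi_\nu$ shows that
\begin{equation*}
H(A,B)=\min_X\big[\tr X^*AX+\tr(1-X)B(1-X)^*\big],
\end{equation*}
so $H$ is nondecreasing in $B$. By this and the Cauchy--Schwarz inequality for the kernel $H$,
\begin{equation}\label{eq:H1}
\frac{r^2}4\le\Big(\sum_iH(A_i,Z)\Big)^2\le H(Z,Z)\sum_{i,j}H(A_i,A_j)=\frac r4+\sum_{i<j}H(A_i,A_j).
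\end{equation}

Next, take a unitary $S$ with $\|A-B\|_1=\tr S^*(A-B)$, and write $S_{\mu\nu}:=\phi_\mu^*S\psi_\nu$. Since $\phi_\mu^*(A-B)\psi_\nu=(\alpha_\mu-\gamma_\nu)z_{\mu\nu}$,
\begin{align*}
\|A-B\|_1^2&\le\sum_{\mu,\nu}(\alpha_\mu+\gamma_\nu)|S_{\mu\nu}|^2\cdot\sum_{\mu,\nu}\frac{(\alpha_\mu-\gamma_\nu)^2}{\alpha_\mu+\gamma_\nu}\,|z_{\mu\nu}|^2\\
&=\tr(A+B)\cdot\big(\tr(A+B)-4H(A,B)\big).
\end{align*}
Apply this to each pair $A_i,A_j$. The Cauchy--Schwarz inequality and \eqref{eq:H1} then give
\begin{equation*}
D^2\le mr\Big(mr-4\sum_{i<j}H(A_i,A_j)\Big)\le mr\,(mr+r-r^2),
\end{equation*}
which is \eqref{eq:b}.

\emph{Proof of \eqref{eq:c}.}
We first check that Lemma~\ref{lem:key} applies with $c=c_k$. For $k\ge4$ take $\rho:=m-\sqrt{m^2-1}$. Then $1+\rho^2=2m\rho$, so that $m\rho<1$ and $c=k\rho/2=c_k$. Moreover, $\rho\le3-2\sqrt2<0.18$, and hence
\begin{equation*}
b+c=\frac{1+\rho^2}{2(1-\rho)}+\frac{(1+\rho)^2}4<0.63+0.35<1.
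\end{equation*}
For $k=3$ take $\rho:=(5-\sqrt{13})/6$. Then $b=\sqrt{13}-3$ and $c=c_3=1-b$.

Let $T:=(A_1^{1/2},\dots,A_k^{1/2})\colon\HH^k\to\HH$ and $G:=T^*T$. We claim that
\begin{equation}\label{eq:pair}
\tr G\big(Y-\La(Y)\big)\le\sum_{i<j}e(A_i,A_j)\qquad\text{for all }Y\in\VV.
\end{equation}
Fix $i<j$, and put $y:=Y_{ij}$, $T_0:=(A_i^{1/2},A_j^{1/2})$,
\begin{equation*}
J:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
P:=\begin{pmatrix}\sqrt{1+4yy^*}&-2y\\-2y^*&\sqrt{1+4y^*y}\end{pmatrix}.
\end{equation*}
The singular value decomposition of $y$ shows that $P>0$ and $JPJ=P^{-1}$. Hence $JP^{1/2}J=P^{-1/2}$, and so
\begin{equation*}
A_i-A_j=T_0JT_0^*=(T_0P^{1/2})\,J\,(T_0P^{1/2})^*.
\end{equation*}
It follows that $\|A_i-A_j\|_1\le\tr T_0PT_0^*$. With $\ell(z):=(\sqrt{1+4z}-1)/2$, this reads
\begin{equation*}
e(A_i,A_j)\ge\tr G_{ji}Y_{ij}+\tr G_{ij}Y_{ji}-\tr A_i\,\ell(Y_{ij}Y_{ji})-\tr A_j\,\ell(Y_{ji}Y_{ij}).
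\end{equation*}
The function $\ell$ is operator concave, and $\ell(z)+\ell(z)^2=z$. Therefore
\begin{equation*}
\sum_{j\ne i}\ell(Y_{ij}Y_{ji})\le m\,\ell\big((Y^2)_{ii}/m\big)=\La_{ii}.
\end{equation*}
Summing over the pairs, we obtain \eqref{eq:pair}.

Now let $\varepsilon>0$ and $Q_0:=T^*(Z+\varepsilon)^{-1}T$. Since $A_i<Z+\varepsilon$, we have $Q_0^\dg<1$. So $Q:=Q_0+1-Q_0^\dg$ is positive definite, $Q^\dg=1$, and $Q\ge Q_0$. The last inequality says that $\|(Z+\varepsilon)^{-1/2}TQ^{-1/2}\|\le1$, that is, $TQ^{-1}T^*\le Z+\varepsilon$. With $Y$ given by Lemma~\ref{lem:key}, inequality \eqref{eq:pair} yields
\begin{equation*}
\frac{mr-D}2=\sum_{i<j}e(A_i,A_j)\ge c_k\tr G(1-Q^{-1})\ge c_k\big(r-\tr(Z+\varepsilon)\big).
\end{equation*}
Letting $\varepsilon\downarrow0$, we get \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Suppose that $P_1,\dots,P_k$ are orthogonal projections in $\mathbb C^n$ whose sum is a scalar $r>0$. The ensemble $A_i:=P_i/(rn)$ has $p_*=1-1/r$, as is seen from the classifier $M_i=P_i/r$ and the operator $Z=1/(rn)$. If $P_i=f_if_i^*$ for unit vectors $f_i$ (a tight frame), then $r=k/n$. In that case, with $\eta_{ij}:=|f_i^*f_j|^2$ and a bar denoting the average over pairs $i\ne j$,
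\begin{equation}\label{eq:frame}
\De=m\,\overline{\sqrt{1-\eta}},\qquad\overline\eta=\frac{r-1}m.
\end{equation}
Note also that both $p_*$ and $\De$ are affine in $\tau\in[0,1]$ along the direct sums $\tau A_i\oplus(1-\tau)A_i'$ of two ensembles.

(i) In view of the last observation, it suffices to attain the six points $(d_j,p_j)$. Equal states give $j=0$. An orthonormal basis of $\mathbb C^k$ gives $j=5$. The unit vectors $s_1,\dots,s_k\in\mathbb R^{m}$ of a regular simplex centered at $0$ give $j=4$. Replacing $P_i$ by $1-P_i$ in these two families reflects $(r,D)$ to $(k-r,D)$, and this gives $j=1$ and $j=2$.

For $j=3$, take anticommuting Hermitian unitaries $\Gamma_1,\dots,\Gamma_m$ and put $P_i:=\frac12\big(1+\sum_l(s_i)_l\Gamma_l\big)$. Then $r=k/2$ and $|P_i-P_j|=\frac12|s_i-s_j|=\sqrt{k/(2m)}$, so that $\De=d_3$.

(ii) Here $\eta_{ij}$ does not depend on the pair, so \eqref{eq:frame} gives $\De^2=m(k-r)$.

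(iii) Let $n\in\{1,\dots,k\}$, let $\omega$ be a primitive $k$th root of unity, and let $E$ be a uniformly random $n$-subset of $\mathbb Z_k$. The vectors $f_i:=n^{-1/2}(\omega^{il})_{l\in E}$ form a tight frame. For $i\ne j$, the number $nf_i^*f_j$ is the sum of a sample of size $n$, drawn without replacement from unimodular numbers with mean $0$.

By \cite[Theorem~4]{hoeffding}, the expectation of a continuous convex function of a real sample sum does not decrease on passing to sampling with replacement. This applies to the fourth absolute moment of our complex sum, since $|z|^4$ is a constant multiple of the average of $(\operatorname{Re}\zeta z)^4$ over $|\zeta|=1$. With replacement, that moment is at most $n+3n(n-1)\le3n^2$. So $E$ can be chosen with $\overline{\eta^2}\le3/n^2$. Let $\De_n$ be the resulting value of $\De$.

The variance of $\sqrt{1-\eta}$ over the pairs is at most $\overline{(1-\sqrt{1-\eta})^2}\le\overline{\eta^2}$. Hence, by \eqref{eq:frame},
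\begin{equation*}
k-\frac{\De_n^2}m\le r+\frac{3m}{n^2}\le r+\frac{3r^2}k,
\quad\text{and so}\quad
V_\simpl(\De_n)\le1-\frac nk+\frac3k.
\end{equation*}
Since $\De_1=0$ and $\De_k=m$, there is $n<k$ with $\De_n\le d\le\De_{n+1}$. A direct sum of the two corresponding ensembles has $\De=d$ and
\begin{equation*}
p_*\ge1-\frac{n+1}k\ge V_\simpl(\De_n)-\frac4k\ge V_\simpl(d)-\frac4k.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
Inequality \eqref{eq:last}, valid for all $k\ge3$, says that $C_k\le1/c_k$. The lower bounds are given by the simplex point $(d_4,p_4)$, as in \cite{lee-lami}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W}]
For $k=3$, the concave functions $V_\dual$ and $V_\simpl$ both equal $1/3$ at $\sqrt3$. Their derivatives there are $-\frac4{9\sqrt3}>-\frac12$ and $-\frac{4\sqrt3}9<-\frac12$, respectively. Use the tangent to $V_\dual$ if $\De\le\sqrt3$ and the tangent to $V_\simpl$ otherwise. Then \eqref{eq:smooth} gives $p_*\le\frac13-\frac12(\De-\sqrt3)$. Since $\sum_{i<j}e(A_i,A_j)=1-\De/2$, this is the claimed inequality. Equality holds for the trine, which has $\De=\sqrt3$ and $p_*=1/3$.
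\end{proof}

We close with some further related work and the sources of some ideas used above. For equiprobable pure states, the bound $V_\simpl$ can also be deduced from an estimate of Montanaro \cite{montanaro}. Kruglyak, Rabanovich, and Samoilenko \cite{krs} showed that no scalar $r\in(1,\frac k{k-1})$ is a sum of $k$ projections, and the reflection $P_i\mapsto1-P_i$ is one of their tools. That gap suggested the affine pieces of $V$, as it plays the role that the gaps between the integers play for $U$. A related trace inequality for block matrices is due to Ando and Lin \cite{ando-lin}. Inequality \eqref{eq:radau} is a block form of the Gauss--Radau bound for the diagonal of an inverse matrix \cite{golub-meurant}. Subspaces like those attaining $(d_3,p_3)$ are studied in \cite{fgi}. Finally, Chaturvedi, Paw{\l}owski, and Saha \cite{cps} compared average pairwise distinguishability with a different quantity, the average success probability of list decoding, and found numerically that the trine and the tetrahedron are extremal.

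\end{document}
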